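# Variance reduction for monotone variational inequalities with optimal complexity at every confidence level

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a variance reduced method for monotone variational inequalities and inclusions with $n$ components. For every outcome of the sampling, its iterates converge to the solution nearest to the starting point. Let $L$ be the mean-square Lipschitz constant, $R$ the initial distance to the solution set, and $\kappa=LR/\varepsilon$. With probability at least $1-\delta$, the method certifies a residual of at most $\varepsilon$ after
$$O\Big(n+\sqrt n\,\kappa+\min\big\{n\kappa,\ (n\kappa)^{2/3}\log^{1/3}(1/\delta)\big\}\Big)$$
component evaluations. It does not use $\delta$, so one run obeys the bound at all confidence levels. We prove a matching lower bound for arbitrary randomized algorithms. Under strong monotonicity, a restarted version converges linearly without knowing the modulus.

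**Keywords** Variational inequalities · Monotone inclusions · Variance reduction · High probability bounds · Oracle complexity

## 1 Introduction

Our subject is the variational inequality (VI)
$$\text{find } z^*\in\mathcal Z:\quad \langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge0\quad\forall z\in\mathcal Z. \tag{1}$$
Here $F=\frac1n\sum_{i=1}^nF_i$ is monotone and $g$ is proper, convex and lower semicontinuous. Convex-concave saddle point problems with a finite-sum coupling are the standard example. Problem (1) is the case $A=\partial g$ of the inclusion
$$\text{find } z^*\in\mathcal Z:\quad 0\in T(z^*),\qquad T=F+A, \tag{2}$$
with $A$ maximally monotone, and we treat (2) throughout. A pair $(z,v)$ with $v\in T(z)$ and $\|v\|\le\varepsilon$ is called an *$\varepsilon$-certificate*. We write $\kappa=LR/\varepsilon$, where $L$ is the Lipschitz constant and $R$ bounds the initial distance to the solution set.

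Alacaoglu, Malitsky and Cevher [2] proved that a variance reduced forward-reflected-backward method converges almost surely under monotonicity and Lipschitz continuity alone. Their complexity for the expected gap is $O(n\kappa)$, the same as for deterministic methods. Later work lowered the complexity in expectation to $O(n+\sqrt n\kappa)$, first for the gap [1] and recently for the residual [24].

These results do not determine how unlikely a slow run can be made. A constant failure probability $\delta$ costs $O(n+\sqrt n\kappa)$ evaluations, and $\delta=0$ costs $O(n\kappa)$. We determine the complexity over the whole range between these two cases.

**Contributions** With the convention $\log(1/0)=\infty$, define
$$\mathcal N(\kappa,\delta)=n+\sqrt n\,\kappa+\min\big\{n\kappa,\ (n\kappa)^{2/3}\Lambda^{1/3}\big\},\qquad \Lambda=\log(1/\delta). \tag{3}$$

- We construct a variance reduced method whose iterates converge for *every* realization. The limit is the projection of the starting point onto the solution set (Theorem 3.1).
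- Its last iterate yields an $\varepsilon$-certificate after $O(\mathcal N(\kappa,\delta))$ evaluations with probability at least $1-\delta$ (Theorem 3.2, Corollary 3.1). The method never uses $\delta$. For $\kappa\ge\sqrt n$, it uses neither $\varepsilon$ nor $R$.
- Every randomized algorithm needs $\Omega(\mathcal N(\kappa,\delta))$ evaluations, even to make the gap small (Theorem 4.1).

In particular, a failure probability as small as $\exp(-\kappa/\sqrt n)$ costs only a constant factor. Beyond that point, the cost grows as the cube root of $\log(1/\delta)$ until it reaches the deterministic complexity.

### 1.1 Related works

Variance reduction for saddle point problems was developed in [4] under strong monotonicity and in [8] on bounded domains. Both restrictions were removed in [2], and [1] combined almost sure convergence with the $\sqrt n$ speedup. For the residual, Cai, Alacaoglu and Diakonikolas [6] obtained $\widetilde O(n+\sqrt n\kappa)$. Zhou [24] removed the logarithms with a method that takes $L$, $R$ and $\varepsilon$ as inputs. Lower bounds in expectation for span-based algorithms are given in [14, 24].

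As noted in [6], one can boost confidence by repeating a method and checking the residual. Applied to [24], this costs $O((n+\sqrt n\kappa)\Lambda)$. Deterministic anchored methods [7, 23] cost $O(n\kappa)$. To our knowledge, the smaller of these two is the best previous guarantee at confidence $1-\delta$. Bound (3) improves on it by a factor of up to $\sqrt n$, which is attained at $\Lambda=\sqrt n$ and $\kappa\ge n$. High probability results for general stochastic oracles [12, 15] have a noise term of order $\varepsilon^{-2}$ and do not exploit the finite sum.

**Table 1** Guarantees for monotone problems. For the gap, $\kappa$ is $LR^2$ divided by the target accuracy. †Obtained by independent repetition.

| | Convergence of iterates | Guarantee | Evaluations |
|---|---|---|---|
| [2] | almost sure | expected gap | $O(n\kappa)$ |
| [1] | almost sure | expected gap | $O(n+\sqrt n\kappa)$ |
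| [6]† | – | residual, probability $1-\delta$ | $\widetilde O((n+\sqrt n\kappa)\Lambda)$ |
| [24]† | – | residual, probability $1-\delta$ | $O((n+\sqrt n\kappa)\Lambda)$ |
| This work | every realization | residual and gap, probability $1-\delta$ | $\Theta(\mathcal N(\kappa,\delta))$ |

Our method is built from several known ingredients.

- The outer step combines Halpern's anchoring [11, 13] with a relative error test in the manner of Solodov and Svaiter [20]. Its Lyapunov function comes from anchored extragradient methods [17, 23]; see also the anchored proximal methods of [16].
- The inner solver uses recursive regularization [3, 10]. The idea of carrying an operator estimate through the recursion and tracking the zeros of shifted operators is due to Zhou [24], which is the closest earlier work.
- Clipping is a standard route to exponential tails [12]. Counting accepted and rejected steps is standard for line search with random models [9].

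The new point in the upper bound is that, at a fixed cost of $O(n)$, a step of length $\eta$ can be made to fail with probability $\exp(-\Omega(n/(\eta L)^2))$. Halving the step after each failure then produces the optimal tail at all scales at once.

### 1.2 Preliminaries and notation

Let $\mathcal Z$ be a real Hilbert space. We write $P_D$ for the projection onto a closed convex set $D$, and $J_M=(I+M)^{-1}$ for the resolvent of a maximally monotone $M$. Both $J_M$ and $I-J_M$ are nonexpansive, and the graph of $M$ is sequentially weak-strong closed [5].

**Assumption 1**

(a) $A$ is maximally monotone, and $D\supseteq\operatorname{dom}A$ is closed and convex.

(b) $F_i:D\to\mathcal Z$ for all $i$, and $F=\frac1n\sum_iF_i$ is monotone.

(c) $\frac1n\sum_i\|F_i(u)-F_i(w)\|^2\le L^2\|u-w\|^2$ for all $u,w\in D$.

(d) The solution set $\mathcal Z^*$ of (2) is nonempty, and $\operatorname{dist}(z_0,\mathcal Z^*)\le R$.

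The components need not be monotone. The hypotheses of [2] imply Assumption 1 with $D=\overline{\operatorname{dom}g}$, after extending each $F_i$ by continuity. Besides the resolvent of $A$, we use $P_D$ once per iteration. It is the identity if $D=\mathcal Z$, and it is the proximal operator if $g$ is the indicator of $D$.

By Jensen's inequality, $F$ is $L$-Lipschitz. For $\eta<1/L$, the map $y\mapsto J_{\eta A}(x-\eta F(y))$ is a contraction of $D$. Hence $I+\eta T$ is onto, and $T$ is maximally monotone by Minty's theorem. If $v\in T(z)$ and $e=\eta v+z-x$ for some $\eta>0$, then $z=J_{\eta T}(x+e)$. Nonexpansiveness gives
$$\|z-J_{\eta T}(x)\|\le\|e\|,\qquad \|x-\eta v-J_{\eta T}(x)\|\le\|e\|. \tag{4}$$

For (1), a certificate also bounds the restricted gap. If $v\in T(\bar z)$ and $\mathcal C\subseteq\operatorname{dom}g$, then monotonicity and convexity give
$$G_{\mathcal C}(\bar z):=\sup_{z\in\mathcal C}\big\{\langle F(z),\bar z-z\rangle+g(\bar z)-g(z)\big\}\le\|v\|\sup_{z\in\mathcal C}\|\bar z-z\|. \tag{5}$$

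We use the Bernstein form of an inequality of Pinelis [19, Theorem 3.4]. Let $X_1,\dots,X_b$ be martingale differences in a separable Hilbert space, with $\|X_t\|\le a$ and $\sum_t\mathbb E[\|X_t\|^2\mid\text{past}]\le V$ almost surely. Then, for $\rho>0$,
$$\mathbb P\Big(\max_{t\le b}\|X_1+\dots+X_t\|\ge\rho\Big)\le2\exp\Big(-\frac{\rho^2}{2V+2a\rho/3}\Big). \tag{6}$$
Our random vectors take finitely many values, so separability is no restriction.

## 2 Algorithm

Algorithm 1 attempts an anchored proximal step of length $2^\ell/(8L)$, where we call $\ell$ the *level*. The step is computed by a randomized solver and then tested with an exact value of $F$. Acceptance raises the level and rejection lowers it.

---
**Algorithm 1** Anchored method with tested variance reduced steps

1. **Input:** $z_0\in\mathcal Z$, $L$, and an integer $0\le\bar\ell\le\log_4n$ (by default $\bar\ell=\lfloor\log_4n\rfloor$). Set $S_0=0$, $v_0=0$, $\ell_0=\bar\ell$.
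2. **for** $k=0,1,\dots$ **do**
3. $\quad\eta_k=2^{\ell_k}/(8L)$, $\quad\beta_k=\eta_k/(S_k+\eta_k)$
4. $\quad x_k=\beta_kz_0+(1-\beta_k)z_k$, $\quad y_k=P_D\big(x_k-\eta_k(1-\beta_k)v_k\big)$
5. $\quad(z,a)=\mathrm{Solve}\big(\ell_k,\lceil n/4^{\ell_k}\rceil,x_k,y_k,F(y_k)\big)$
6. $\quad v=F(z)+a$, $\quad e_k=\eta_kv+z-x_k$
7. $\quad$**if** $\|e_k\|\le\frac{\eta_k}3\|v-(1-\beta_k)v_k\|$ **then** *accept*: $(z_{k+1},v_{k+1},S_{k+1})=(z,v,S_k+\eta_k)$, $\ \ell_{k+1}=\min\{\ell_k+1,\bar\ell\}$
8. $\quad$**else** *reject*: $(z_{k+1},v_{k+1},S_{k+1})=(z_k,v_k,S_k)$, $\ \ell_{k+1}=\ell_k-1$
9. **end for**
---

The solver receives a level $\ell$, a confidence parameter $q$, a center $x$, a starting point $y\in D$ and an estimate $u$ of $F(y)$. For $w\in D$, it uses the clipped differences
$$\Delta_i(w)=\text{the projection of }F_i(w)-F_i(y)\text{ onto }\big\{\zeta:\|\zeta\|\le2^{\ell+8}L\|w-y\|\big\}.$$
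All indices $i_t,j_t$ are drawn independently and uniformly from $\{1,\dots,n\}$.

---
**Algorithm 2** $\mathrm{Solve}(\ell,q,x,y,u)$

1. $\eta=2^\ell/(8L)$
2. **if** $\ell=0$ **then** set $z=J_{\eta A}(x-\eta u)$ and **return** $\big(z,\ (x-z)/\eta-u\big)$
3. $b=2^{26}4^\ell q$, $\quad\theta=2^8/b$, $\quad\tau=\theta\eta$, $\quad w_0=y$
4. **for** $t=0,\dots,b-1$ **do** $\ w_{t+1}=J_{\frac{\tau}{1+\theta}A}\Big(\dfrac{w_t+\theta x-\tau(u+\Delta_{i_t}(w_t))}{1+\theta}\Big)$
5. $y'=\frac1b\sum_{t=1}^bw_t$, $\quad u'=u+\frac1b\sum_{t=1}^b\Delta_{j_t}(y')$
6. **return** $\mathrm{Solve}\big(\ell-1,\ 2q,\ (x+y')/2,\ y',\ u'\big)$
---

The numerical constants are chosen to keep the proofs short and are not meant for practical use.

## 3 Convergence analysis

The analysis rests on the following property of the solver, which is proved in Sect. 6.1.

**Lemma 3.1** *Let Assumption 1 hold. Let $\ell\ge0$ and $q\ge1$ be integers, $x,u\in\mathcal Z$ and $y\in D$. Put $\eta=2^\ell/(8L)$, $f=u-F(y)$ and $s=J_{\eta(T+f)}(x)$. Then $\mathrm{Solve}(\ell,q,x,y,u)$ returns $(z,a)$ with $a\in A(z)$. It uses at most $2^{29}4^\ell q$ component evaluations and at most that many resolvents. With probability at least $1-e^{-8q}$, and always if $\ell=0$,*
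$$\|\eta(F(z)+f+a)+z-x\|\le\tfrac14\|y-s\|. \tag{7}$$

**Lemma 3.2** *Under Assumption 1, each iteration of Algorithm 1 uses at most $2^{31}n$ component evaluations and at most that many resolvents. An iteration at level $0$ is always accepted. Conditionally on the past, iteration $k$ is rejected with probability at most $\exp(-8n/4^{\ell_k})$.*

*Proof* The cost bound follows from $4^{\ell_k}\lceil n/4^{\ell_k}\rceil\le2n$. In step 5 we have $f=0$, so $s=J_{\eta_kT}(x_k)\in D$. If (7) holds, nonexpansiveness of $P_D$ and (4) give
$$4\|e_k\|\le\|x_k-\eta_k(1-\beta_k)v_k-s\|\le\eta_k\|v-(1-\beta_k)v_k\|+\|e_k\|.$$
This is the test in step 7. $\square$

In particular, the level never becomes negative.

### 3.1 Convergence of the iterates

All statements in this subsection hold for every sequence of sampled indices. Define
$$p_k=S_kv_k,\qquad\Phi_k=\langle p_k,z_k-z_0\rangle+\tfrac12\|p_k\|^2.$$
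Note that $v_k\in T(z_k)$ whenever $S_k>0$.

**Lemma 3.3** *Under Assumption 1, $\Phi_{k+1}\le\Phi_k-\frac16\|p_{k+1}-p_k\|^2$ for all $k$. Consequently,*
$$S_k\|v_k\|\le2R,\qquad\sum_{k\ge0}\|p_{k+1}-p_k\|^2\le3R^2. \tag{8}$$

*Proof* A rejection changes neither $p_k$ nor $\Phi_k$, so let iteration $k$ be accepted. Put $c_k=e_k/\beta_k$. Dividing the test in step 7 by $\beta_k=\eta_k/S_{k+1}$ gives
$$\|c_k\|\le\tfrac13\|p_{k+1}-p_k\|. \tag{9}$$
From $z_{k+1}=x_k-\eta_kv_{k+1}+e_k$ and $S_{k+1}=S_k+\eta_k$, we obtain
$$\begin{aligned}
\tfrac{S_{k+1}}{\eta_k}(z_{k+1}-z_k)&=z_0-z_k-p_{k+1}+c_k,\\
\tfrac{S_k}{\eta_k}(z_{k+1}-z_k)&=z_0-z_{k+1}-p_{k+1}+c_k.
\end{aligned}$$
By monotonicity of $T$, or trivially if $S_k=0$,
$$\begin{aligned}
0&\le\tfrac{S_kS_{k+1}}{\eta_k}\langle v_{k+1}-v_k,z_{k+1}-z_k\rangle\\
&=\langle p_{k+1},z_0-z_{k+1}\rangle-\langle p_k,z_0-z_k\rangle-\langle p_{k+1}-p_k,\ p_{k+1}-c_k\rangle.
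\end{aligned}$$
Rearranging and using (9),
$$\Phi_{k+1}-\Phi_k\le-\tfrac12\|p_{k+1}-p_k\|^2+\langle p_{k+1}-p_k,c_k\rangle\le-\tfrac16\|p_{k+1}-p_k\|^2.$$

Let $z^*=P_{\mathcal Z^*}(z_0)$. Since $\langle p_k,z_k-z^*\rangle\ge0$, we have
$$0=\Phi_0\ge\Phi_k\ge\tfrac12\|p_k\|^2-R\|p_k\|\ge-\tfrac12R^2.$$
Both claims in (8) follow. $\square$

**Theorem 3.1** *Let Assumption 1 hold and let $z^*=P_{\mathcal Z^*}(z_0)$. For every realization of Algorithm 1, $\|z_k-z^*\|\le2R$ for all $k$, and $\|z_k-z^*\|\to0$.*

**Remark 3.1** Theorem 3.1 of [2] gives almost sure convergence in $\mathbb R^d$ to a solution that may depend on the samples. Here there is no exceptional event and the limit is deterministic. The proof uses the estimate (7) only for $\ell=0$. The conclusion therefore survives any change of the sampling rule, the sample sizes or the clipping radius.

*Proof of Theorem 3.1* Among any $\bar\ell+1$ consecutive iterations, at least one is accepted, and it adds at least $1/(8L)$ to $S_k$. Hence $S_k\to\infty$, and $v_k\to0$ by (8). By (8) and (9), $\|c_k\|\le R$ and $c_k\to0$ along the accepted iterations.

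Let iteration $k$ be accepted. Since $x_k+e_k-z_{k+1}=\eta_kv_{k+1}$ and $\langle v_{k+1},z_{k+1}-z^*\rangle\ge0$,
$$\|z_{k+1}-z^*\|^2\le\big\langle(1-\beta_k)(z_k-z^*)+\beta_k(z_0-z^*+c_k),\ z_{k+1}-z^*\big\rangle. \tag{10}$$
The Cauchy–Schwarz inequality gives $\|z_{k+1}-z^*\|\le(1-\beta_k)\|z_k-z^*\|+2\beta_kR$. The first claim follows by induction.

We finish with the usual argument for anchored iterations [22]. Every weak cluster point $\bar z$ of $\{z_k\}$ lies in $\mathcal Z^*$, because $v_k\to0$. It therefore satisfies $\langle z_0-z^*,\bar z-z^*\rangle\le0$. Thus the numbers $\gamma_k=\langle z_0-z^*+c_k,z_{k+1}-z^*\rangle$ satisfy $\limsup\gamma_k\le0$ along the accepted iterations.

Apply Young's inequality to the first term of (10) and multiply by $2S_{k+1}$. This yields
$$S_{k+1}\|z_{k+1}-z^*\|^2\le S_k\|z_k-z^*\|^2+2\eta_k\gamma_k.$$
Summing, $\|z_k-z^*\|^2\le\frac2{S_k}\sum_j\eta_j\gamma_j$, where $j$ runs over the accepted iterations before $k$. The weights $\eta_j$ add up to $S_k\to\infty$, so the right-hand side has nonpositive limit superior. $\square$

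### 3.2 Convergence rate for the general case

**Theorem 3.2** *Let Assumption 1 hold and run Algorithm 1 with $\bar\ell=\lfloor\log_4n\rfloor$. For every $\delta\in[0,1)$, the following holds with probability at least $1-\delta$. For all $k\ge\max\{1,\log_2n\}$, we have $v_k\in T(z_k)$ and*
$$\|v_k\|\le\frac{512\,LR}{k}\,\min\Bigg\{1,\ \sqrt{\frac1n+\frac{\log(1/\delta)}{nk}}\Bigg\}. \tag{11}$$

**Remark 3.2** Letting $\delta\downarrow0$ shows that $\limsup_kk\|v_k\|\le512LR/\sqrt n$ almost surely. The optimal rate thus holds along almost every trajectory, with no logarithmic loss. For problem (1), inequality (5) and Theorem 3.1 turn (11) into a gap bound for the last iterate:
$$G_{\mathcal C}(z_k)\le\|v_k\|\Big(3R+\sup_{z\in\mathcal C}\|z-z_0\|\Big).$$

**Corollary 3.1** *Let Assumption 1 hold, $\kappa=LR/\varepsilon\ge1$, and $\bar\ell=\lfloor\log_2\min\{\sqrt n,\kappa\}\rfloor$. There is an absolute constant $C$ such that, for every $\delta\in[0,1)$, Algorithm 1 produces an $\varepsilon$-certificate within $C\,\mathcal N(\kappa,\delta)$ component evaluations with probability at least $1-\delta$.*

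For $\kappa\ge\sqrt n$, this $\bar\ell$ is the default value. Let $N_\varepsilon$ be the number of evaluations until the first $\varepsilon$-certificate. The corollary says that $N_\varepsilon=O(n\kappa)$ always, and that
$$\mathbb P(N_\varepsilon>N)\le\exp\Big(-\frac{N^3}{8C^3(n\kappa)^2}\Big)\qquad\text{for all }N\ge2C(n+\sqrt n\kappa).$$
Since $(n\kappa)^{2/3}\le n+\sqrt n\kappa$, integrating this tail recovers $\mathbb EN_\varepsilon=O(n+\sqrt n\kappa)$.

By (8), it suffices to bound $S_k$ from below. The idea is that the method can stay at low levels only by failing there repeatedly, and such failures are very unlikely.

**Lemma 3.4** *Let Assumption 1 hold, $0\le\ell\le\bar\ell$ and $k\ge\max\{1,2(\bar\ell-\ell)\}$. With probability at least $1-\exp(-kn/4^{\ell+1})$, and always if $\ell=0$, at least $k/8$ of the first $k$ iterations are accepted at levels $\ge\ell$. In that case $v_k\in T(z_k)$ and*
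$$\|v_k\|\le\frac{128\,LR}{2^\ell k}. \tag{12}$$

*Proof* Among the first $k$ iterations, let $U$ count the acceptances at levels $\ge\ell$ and let $W$ count the rejections at levels $\le\ell$.

The quantity $(\ell-\ell_j)_+$ starts at $0$. It rises by one exactly at the iterations counted by $W$, and falls by one at each acceptance below level $\ell$. So there are at most $W$ such acceptances.

The quantity $(\ell_j-\ell)_+$ starts at $\bar\ell-\ell$. It falls by one at each rejection above level $\ell$, and can rise, by one, only at the iterations counted by $U$. So there are at most $U+\bar\ell-\ell$ such rejections. Altogether,
$$k\le2U+2W+\bar\ell-\ell\le2U+2W+k/2.$$

If $W<k/8$, then $U\ge k/8$ and $S_k\ge2^\ell k/(64L)$, so (12) follows from (8). If $\ell=0$, then $W=0$ by Lemma 3.2.

For general $\ell$, fix a set of $\lceil k/8\rceil$ iterations. By Lemma 3.2 and successive conditioning, they are all rejections at levels $\le\ell$ with probability at most $\exp(-kn/4^\ell)$. There are at most $2^k$ such sets, and $n/4^\ell\ge1$. Hence
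$$\mathbb P(W\ge k/8)\le2^k\exp(-kn/4^\ell)\le\exp(-kn/4^{\ell+1}).\qquad\square$$

*Proof of Theorem 3.2* We have $k\ge2\bar\ell$, so Lemma 3.4 applies at every level. For $\delta=0$, take $\ell=0$. Otherwise take, for each $k$,
$$\ell=\max\Big\{0,\ \Big\lfloor\log_4\frac{n}{4(1+\Lambda/k)}\Big\rfloor\Big\}\le\bar\ell.$$
Then $2^{-\ell}\le\min\{1,4\sqrt{(1+\Lambda/k)/n}\}$, so (12) implies (11). The exceptional event is empty if $\ell=0$, and otherwise has probability at most $e^{-k-\Lambda}=\delta e^{-k}$. Summing over $k\ge1$ completes the proof. $\square$

*Proof of Corollary 3.1* Put
$$Y=\min\big\{\kappa,(\kappa^2\Lambda/n)^{1/3}\big\},\qquad M=\max\{1,\kappa/\sqrt n,Y\}. \tag{13}$$
Then $nM\le\mathcal N(\kappa,\delta)\le3nM$. Choose $\ell=\lfloor\log_2(\kappa/M)\rfloor$ and $k=\lceil256M\rceil$.

Since $1\le\kappa/M\le\min\{\sqrt n,\kappa\}$, we have $0\le\ell\le\bar\ell$. Since $2^\ell>\kappa/(2M)$, we have $\bar\ell-\ell\le2^{\bar\ell-\ell}\le2M$. So Lemma 3.4 applies, and (12) gives $\|v_k\|\le LR/\kappa=\varepsilon$.

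If $Y=\kappa$, then $\ell=0$ and this holds always. Otherwise $kn/4^{\ell+1}\ge64nM^3/\kappa^2\ge\Lambda$, so it fails with probability at most $\delta$. By Lemma 3.2, the $k$ iterations cost $O(nM)$ evaluations. $\square$

### 3.3 Convergence rate for strongly monotone case

We need only the error bound
$$\mu\operatorname{dist}(z,\mathcal Z^*)\le\|v\|\qquad\text{whenever }v\in T(z), \tag{14}$$
which holds if $T$ is $\mu$-strongly monotone. A *restart* replaces the anchor $z_0$ by the current iterate and resets $S_k$ to zero, keeping the level. We restart after the first acceptance. After that, we restart whenever an acceptance gives a residual $\|v_k\|$ at most half of its value at the last restart. This rule does not involve $\mu$.

**Theorem 3.3** *Let Assumption 1 and (14) hold, and let $\kappa\ge\sqrt n$. Put $\Gamma=1+\lceil\log_2(16\kappa)\rceil$ and $\kappa_\mu=\Gamma L/\mu$. For every $\delta\in[0,1)$, with probability at least $1-\delta$, the restarted method with the default $\bar\ell$ produces an $\varepsilon$-certificate within*
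$$O\Big(n\Gamma+\sqrt n\,\kappa_\mu+\min\big\{n\kappa_\mu,\ (n\kappa_\mu)^{2/3}\Lambda^{1/3}\big\}\Big)$$
*component evaluations.*

*Proof* By (8), the residual at the first restart is at most $16LR$. So $\Gamma$ restarts suffice. Lemma 3.3 applies afresh after each restart. Together with (14), it shows that the next restart occurs at the latest when $S_k\ge4/\mu$. Hence, for any $\ell$, the method has made $\Gamma$ restarts once it has made $\Gamma+32\kappa_\mu/2^\ell$ acceptances at levels $\ge\ell$.

Lemma 3.2 and the count of acceptances in Lemma 3.4 do not depend on the anchor. Take
$$M=\max\Big\{\frac{\kappa_\mu}{\sqrt n},\ \min\big\{\kappa_\mu,(\kappa_\mu^2\Lambda/n)^{1/3}\big\}\Big\},\quad\ell=\Big\lfloor\log_2\frac{\kappa_\mu}M\Big\rfloor,\quad k=\lceil8\Gamma+512M\rceil.$$
Then $0\le\ell\le\bar\ell\le\Gamma$, so $k\ge2\bar\ell$. Also $k/8\ge\Gamma+32\kappa_\mu/2^\ell$. As in the proof of Corollary 3.1, either $\ell=0$ or $kn/4^{\ell+1}\ge\Lambda$. The cost is $O(nk)$. $\square$

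## 4 Lower bounds

Call a VI *admissible* if it satisfies Assumption 1, $\mathcal Z$ is finite-dimensional, $D$ is the ball of radius $R$ around $z_0=0$, and $g$ is the indicator of $D$. An algorithm knows everything except the $F_i$. It chooses pairs $(z,i)\in D\times\{1,\dots,n\}$ by any adaptive randomized rule, receives $F_i(z)$, and finally outputs a point $\hat z\in D$.

We say that it *succeeds* if $G_D(\hat z)\le2\varepsilon R$. By (5), every $\varepsilon$-certificate is a success.

**Theorem 4.1** *There is an absolute constant $c>0$ such that the following holds for all $n\ge1$, $\kappa=LR/\varepsilon>2$ and $\delta\in[0,1/5]$. Consider an algorithm that makes at most $N$ queries.*

*(a) If it succeeds with probability at least $1-\delta$ on every admissible VI, then $N\ge c\,\mathcal N(\kappa,\delta)$.*

*(b) Suppose that $\Lambda\ge\kappa/\sqrt n$. If it succeeds with probability at least $1-\delta$ on every admissible VI in which each $F_i$ is $L$-Lipschitz, then $N\ge c\,\mathcal N(\kappa,\delta)/\log^2(n\kappa)$.*

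**Remark 4.1** Part (a) matches Corollary 3.1 up to an absolute constant, for both the residual and the gap. The condition in (b) describes the range in which the confidence term in (3) overtakes $\sqrt n\kappa$. So the cube-root dependence is also optimal, up to logarithms, under the stronger hypotheses of [2].

The hard problems are chains that must be discovered one link at a time, as in [21]. They are built from a nonexpansive shift, as in [18]. Each link is encoded across the components so that, with small but controlled probability, about half of the components reveal nothing about it.

A *code* consists of the following data.

- Integers $B\ge2$ and $0\le h<n$.
- For each letter $j\in\{1,\dots,B\}$, a list $\mathcal L_j$ of $n$ vectors in $\mathbb R^B$ whose average is the $j$th unit vector.
- A set $\mathcal B$ of $h$-tuples of vectors. For each tuple in $\mathcal B$, the probability that a uniformly shuffled $\mathcal L_j$ begins with that tuple must not depend on $j$.

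Let $\pi$ be the sum of these probabilities over $\mathcal B$. Let $\Xi\ge1$ bound the root mean square norm of every list. The next lemma is proved in Sect. 6.2.

**Lemma 4.1** *Fix a code and integers $d,Q\ge1$. Suppose that $K=dQ$ satisfies*
$$K\le\frac{\kappa}{256\,\Xi},\qquad B^d\ge64nK^4.$$
*For every $Q'>0$ and every algorithm making at most $N<(h+1)Q'$ queries, there is an admissible VI on which it fails with probability at least*
$$\tfrac12\,\mathbb P\big(\mathrm{Bin}(Q,\pi^d)\ge Q'\big).$$
*If all vectors of the code have norm at most $\Xi$, then each $F_i$ in this VI is $L$-Lipschitz.*

*Proof of Theorem 4.1* Let $Y$ be as in (13), so that $\mathcal N(\kappa,\delta)=n(1+\kappa/\sqrt n+Y)$.

*Step 1: $N>n/2$ in both (a) and (b).* Take $\mathcal Z=\mathbb R$, a uniform index $i^*$ and a uniform sign $\sigma$. Set $F_{i^*}\equiv-\sigma nLR$ and $F_i\equiv0$ for $i\ne i^*$. Then $G_D(\hat z)=LR(R-\sigma\hat z)$, which exceeds $2\varepsilon R$ if $\sigma\hat z\le0$.

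Suppose that $N\le n/2$ and run the algorithm with all answers equal to zero. With probability at least $1/4>\delta$, this run misses $i^*$ and has $\sigma\hat z\le0$. In that case it is the true run, and it fails.

Step 1 lets us ignore rounding below: if $N\ge c'n\lfloor t\rfloor$, then $N=\Omega(nt)$. In particular, we may assume $Q\ge1$ each time.

*Step 2: the term $\sqrt n\kappa$ in (a).* For an integer $1\le m\le n$, let $\mathcal L_j$ consist of $n-m$ zeros and $m$ copies of the $j$th unit vector multiplied by $n/m$. Let $h=\lfloor n/2\rfloor$, and let $\mathcal B$ contain only the all-zero tuple. This is a code with $\Xi=\sqrt{n/m}$. We use it with $d=1$ and $B$ large enough.

For $m=1$ we have $\pi\ge1/2$. With $Q=\lfloor\kappa/(256\sqrt n)\rfloor$ and $Q'=Q/2$, the failure probability in Lemma 4.1 is at least $1/4>\delta$. Hence $N\ge nQ/4$, and $N=\Omega(\sqrt n\kappa)$.

*Step 3: the term $nY$ in (a).* By Step 2, we may assume $Y\ge2\kappa/\sqrt n$. Use the same code with $m=\lfloor nY^2/(4\kappa^2)\rfloor$. Then $1\le m\le n/4$, $\Xi\le3\kappa/Y$, and
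$$\pi=\prod_{t=0}^{h-1}\Big(1-\frac m{n-t}\Big)\ge\Big(1-\frac{2m}n\Big)^h\ge e^{-2m}.$$
Take $Q'=Q=\lfloor Y/768\rfloor$. Since $nY^3/\kappa^2\le\Lambda$, we have $2mQ\le\Lambda/2$. The failure probability in Lemma 4.1 is then positive and at least $\sqrt\delta/2$, so it exceeds $\delta$. Hence $N\ge nQ/2$, which proves (a).

*Step 4: part (b).* If $n<64$, a mean-square constant $L/8$ makes every component $L$-Lipschitz. The claim then follows from (a) when $\kappa>16$, and from Step 1 otherwise.

Let $n\ge64$. The hypothesis on $\Lambda$ gives $Y\ge\kappa/\sqrt n$. Put $h=2\lfloor n/4\rfloor\ge n/3$ and $m=\lfloor nY/(8\kappa)\rfloor$, so that $1\le m\le h/2$. Take $B=2$ and label the two letters $+1$ and $-1$. The list $\mathcal L_j$ consists of the vectors
$$\tfrac12(1,1)+\frac{n\sigma}{4m}(1,-1),$$
where $\sigma=j$ for $h+m$ entries, $\sigma=-j$ for $h-m$ entries, and $\sigma=0$ for the remaining $n-2h\le3$ entries. The averages are the two unit vectors. Every vector has norm at most $\Xi=n/(2m)\le8\kappa/Y$.

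Let $\mathcal B$ consist of the tuples with exactly $h/2$ entries of each nonzero sign. Each such tuple is equally likely under both letters. With probability at least $1/8$, no entry with $\sigma=0$ is among the first $h$. The standard entropy estimate gives $\binom h{h/2+t}\ge2^he^{-4t^2/h}/(h+1)$ for integers $0\le t\le h/2$. Therefore
$$\pi\ge\frac18\cdot\frac{\binom h{h/2}\binom h{h/2+m}}{\binom{2h}{h+m}}\ge\frac{e^{-4m^2/h}}{8(h+1)^2}.$$
Since $nY^2/\kappa^2\ge1$, it follows that
$$\log\frac1\pi\le\frac{nY^2}{\kappa^2}+3\log n\le\frac{4nY^2}{\kappa^2}\log n.$$

Take $d=\lceil\log_2(64n\kappa^4)\rceil$ and $Q'=Q=\lfloor Y/(2048\,d\log n)\rfloor$. Both conditions of Lemma 4.1 hold, and $K\log(1/\pi)\le\Lambda/2$. As in Step 3, we conclude that $N\ge hQ$. Together with Step 1, this proves (b). $\square$

## 5 Conclusion

We determined the complexity of mean-square Lipschitz finite-sum monotone problems jointly in $n$, $\varepsilon$ and $\delta$, up to absolute constants. One method attains it at all confidence levels and converges on every realization.

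Unlike the method of [2], ours has nested loops, uses a projection onto $D$ and has large constants. We have not tested it numerically. It would be interesting to know whether a single-loop method has the same tail, and whether that tail can be attained without knowing $L$.

## 6 Appendix

### 6.1 Proofs for Sect. 3

*Proof of Lemma 3.1* The inclusion $a\in A(z)$ follows from step 2 of Algorithm 2. All points $w_t$ and $y'$ lie in the convex set $D$. A call with $\ell\ge1$ uses $4b$ component evaluations and $b$ resolvents before it recurses, and $b$ halves at each recursion. This gives the cost bound.

We prove (7) by induction on $\ell$. Write $r=\|y-s\|$. The definition of $s$ means that
$$(x-s)/\eta-u-\big(F(s)-F(y)\big)\in A(s). \tag{15}$$

*Base case.* Here $\eta L=1/8$. By (15) and nonexpansiveness, $\|z-s\|\le\eta\|F(s)-F(y)\|\le r/8$. The left-hand side of (7) equals $\eta\|F(z)-F(y)\|$, which is at most $9r/64\le r/4$.

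Now let $\ell\ge1$ and $f'=u'-F(y')$. We first show that, with probability at least $1-4e^{-12q}$,
$$\|y'-s\|\le r/16\qquad\text{and}\qquad\eta\|f'-f\|\le r/16. \tag{16}$$
If $r=0$, then $w_t=y$ for all $t$ and $u'=u$, so (16) holds. Assume $r>0$.

Projecting a vector $X$ onto the centered ball of radius $\lambda>0$ moves it by $(\|X\|-\lambda)_+\le\|X\|^2/(4\lambda)$. Hence, for a uniform index $i$,
$$\big\|\mathbb E\Delta_i(w)-(F(w)-F(y))\big\|\le\frac{\|w-y\|}{2^{13}\eta},\qquad\mathbb E\|\Delta_i(w)\|^2\le L^2\|w-y\|^2. \tag{17}$$
The parameters satisfy $b\theta=2^8$, $b\tau^2L^2=2^{-16}/q$ and $2^\ell\tau L=2^{-21}/q$.

*The point $y'$.* Put $h_t=\Delta_{i_t}(w_t)-(F(s)-F(y))$. By (15),
$$s=J_{\frac\tau{1+\theta}A}\Big(\frac{s+\theta x-\tau(u+F(s)-F(y))}{1+\theta}\Big).$$
Nonexpansiveness and $(1+\theta)^2\ge1+2\theta$ give
$$(1+2\theta)\|w_{t+1}-s\|^2\le\|w_t-s\|^2-2\tau\langle h_t,w_t-s\rangle+\tau^2\|h_t\|^2. \tag{18}$$
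Let $\zeta_t$ be the sum of the last two terms if $\|w_t-s\|\le2r$, and let $\zeta_t=0$ otherwise. Write $\mathbb E_t$ for the expectation given $i_0,\dots,i_{t-1}$.

If $\|w_t-s\|\le2r$, then $\|w_t-y\|\le3r$, and so
$$\mathbb E_t\|h_t\|^2\le16L^2r^2,\qquad\tau\|h_t\|\le2^{\ell+10}\tau Lr=2^{-11}r/q,\qquad|\zeta_t|\le5r\tau\|h_t\|.$$
By (17), $\mathbb E_th_t$ is then within $3r/(2^{13}\eta)$ of $F(w_t)-F(s)$. Monotonicity of $F$ yields
$$\mathbb E_t\zeta_t\le\frac{12\theta r^2}{2^{13}}+16\tau^2L^2r^2\le\frac{r^2}b\Big(\frac38+2^{-12}\Big)\le\frac{r^2}{2b}.$$

The martingale differences $\zeta_t-\mathbb E_t\zeta_t$ are bounded by $10\cdot2^{-11}r^2/q\le2^{-7}r^2/q$. Their conditional variances add up to at most $400\,b\tau^2L^2r^4\le2^{-7}r^4/q$. Apply (6) with $\rho=r^2/2$. With probability at least $1-2e^{-12q}$, we get $\sum_{j<t}\zeta_j\le r^2$ for all $t\le b$.

On this event, induction on $t$ with (18) shows that
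$$\|w_t-s\|^2+2\theta\sum_{j=1}^t\|w_j-s\|^2\le2r^2\qquad(t\le b).$$
Indeed, the inequality up to time $t$ keeps $w_0,\dots,w_t$ within $2r$ of $s$, so the last two terms of (18) equal $\zeta_j$ at each of these times. By convexity, $\|y'-s\|^2\le r^2/(b\theta)=r^2/256$.

*The estimate $u'$.* Condition on such a $y'$, so that $\|y'-y\|\le2r$. We have
$$\eta(f'-f)=\frac\eta b\sum_{t=1}^b\big(\Delta_{j_t}(y')-(F(y')-F(y))\big).$$
By (17), the mean of this sum has norm at most $2^{-12}r$. The centered terms, including the factor $\eta/b$, have norm at most $2^{\ell+10}\eta Lr/b=2^{-19}r/q$. Their variances add up to at most $4\eta^2L^2r^2/b=2^{-30}r^2/q$. By (6) with $\rho=r/32$, the second part of (16) fails with probability at most $2e^{-12q}$. This proves the claim about (16).

*The recursive call.* Condition on (16). Let $J$ be the resolvent of $\frac\eta2(T+f)$, and put $x'=(x+y')/2$. Since $s=J((x+s)/2)$,
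$$y'-J(x')=\tfrac12(y'-s)+(I-J)(x')-(I-J)\big(\tfrac{x+s}2\big).$$
Hence $\|y'-J(x')\|\le\|y'-s\|$. The target of the recursive call is
$$s'=J_{\frac\eta2(T+f')}(x')=J\big(x'-\tfrac\eta2(f'-f)\big).$$
Therefore $r':=\|y'-s'\|\le r/16+r/32=3r/32$.

By the induction hypothesis, with probability at least $1-e^{-16q}$, the vector
$$E'=\tfrac\eta2(F(z)+f'+a)+z-x'$$
satisfies $\|E'\|\le r'/4$. Then (4), applied to $T+f'$, gives $\|z-s'\|\le r'/4$, and so $\|z-y'\|\le5r'/4$. Finally,
$$\eta(F(z)+f+a)+z-x=2E'-(z-y')-\eta(f'-f).$$
This vector has norm at most $\frac74r'+\frac r{16}\le\frac{29}{128}r\le\frac r4$. The total failure probability is at most $4e^{-12q}+e^{-16q}\le e^{-8q}$. $\square$

### 6.2 Proofs for Sect. 4

*Proof of Lemma 4.1* We construct a random admissible VI and bound the average failure probability.

*The problem.* Let $\mathcal Z$ have an orthonormal basis $\{\mathbf e_\nu\}$ indexed by the words $\nu$ of length $|\nu|\le K$ over $\{1,\dots,B\}$. Draw a word $\omega=\omega_1\cdots\omega_K$ uniformly. Independently for each position $k$, let $(\xi_{k,1},\dots,\xi_{k,n})$ be a uniform shuffle of $\mathcal L_{\omega_k}$.

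Divide the positions into $Q$ consecutive blocks of length $d$. Call $\nu$ *live* if $|\nu|<K$ and its first $d\lfloor|\nu|/d\rfloor$ letters agree with $\omega$. Put
$$\rho=\frac R{\sqrt{2K}},\qquad\alpha=\frac\rho{4K},\qquad\lambda=\frac L{2\Xi},$$
and define $F_i=\lambda(I-\Psi_i)$, where
$$\Psi_i(z)=\rho\,\mathbf e_\emptyset+\sum_{\nu\text{ live}}(z_\nu-\alpha)_+\sum_{j=1}^B(\xi_{|\nu|+1,i})_j\,\mathbf e_{\nu j}. \tag{19}$$

Different words have disjoint sets of children $\nu j$. Hence
$$\|\Psi_i(z)-\Psi_i(z')\|^2\le\sum_{|\nu|<K}\|\xi_{|\nu|+1,i}\|^2(z_\nu-z'_\nu)^2.$$
So the $F_i$ are mean-square Lipschitz with constant $\lambda(1+\Xi)\le L$. They are individually $L$-Lipschitz if all code vectors have norm at most $\Xi$.

In the average of the $\Psi_i$, the inner sum of (19) becomes $\mathbf e_{\nu\omega_{|\nu|+1}}$. This average is therefore nonexpansive, and $F$ is monotone. A solution exists because $D$ is compact and convex and $F$ is continuous. Thus the VI is admissible.

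*Success requires $\hat z_\omega>\alpha$.* Let $z^\circ$ have coordinate $\rho-k\alpha$ at the prefix of $\omega$ of length $k$, for $0\le k<K$. Let it have coordinate $\rho/2$ at $\omega$ and zero elsewhere. Then $\|z^\circ\|^2\le(K+1)\rho^2\le R^2$ and $F(z^\circ)=-\frac{\lambda\rho}4\mathbf e_\omega$. If $\hat z_\omega\le\alpha$, then
$$G_D(\hat z)\ge\frac{\lambda\rho}4\Big(\frac\rho2-\alpha\Big)\ge\frac{\lambda\rho^2}{16}=\frac{LR^2}{64\,\Xi K}\ge4\varepsilon R,$$
and the algorithm fails.

*Simulation.* Condition on the internal randomness of the algorithm. Once it stops, let it query its output point forever, with index $1$. Let $F_i^{[t]}$ be defined like $F_i$, with the sum in (19) restricted to $|\nu|<td$. This operator is determined by the data of blocks $1,\dots,t-1$ and by the vectors $\xi_{k,i}$ for $k$ in block $t$. It does not otherwise depend on the letters of block $t$.

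We build a transcript in stages $t=1,\dots,Q$, starting from the empty one. At stage $t$:

1. Continue the algorithm from the current transcript for $h+1$ queries, answering with $F_i^{[t]}$.
2. List the distinct indices in the first $h$ of these queries, in order of appearance. Pad the list to length $h$ with the smallest unused indices.
3. Call the stage *blind* if, for every $k$ in block $t$, the vectors $\xi_{k,i}$ along this list form a tuple in $\mathcal B$.
4. If the stage is blind, append the $h+1$ queries and their answers to the transcript. Otherwise discard them.

The transcript before stage $t$ depends only on the earlier blocks. Condition on those blocks. Each index in the list is determined before its vectors are read. So, given the letters of block $t$, the $d$ tuples read are distributed as the beginnings of independent uniform shuffles.

By the definition of a code, the stage is therefore blind with probability exactly $\pi^d$. Moreover, given any blind outcome of the tuples, the $d$ letters of block $t$ are still uniform, while all $h+1$ query points are determined.

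Call a blind stage *lucky* if one of its query points has $z_\nu>\alpha$ for some word $\nu$ that begins with $\omega_1\cdots\omega_{td}$. A point of $D$ has at most $R^2/\alpha^2=32K^3$ coordinates above $\alpha$. Each of them is compatible with at most one value of the letters of block $t$. Thus a blind stage is lucky with conditional probability at most
$$32(h+1)K^3B^{-d}\le\frac1{2K}\le\frac1{2Q}.$$

Multiply these conditional probabilities along each pattern of blind and nonblind stages. The event that at least $Q'$ stages are blind and none is lucky has probability at least
$$\Big(1-\frac1{2Q}\Big)^Q\,\mathbb P\big(\mathrm{Bin}(Q,\pi^d)\ge Q'\big)\ge\frac12\,\mathbb P\big(\mathrm{Bin}(Q,\pi^d)\ge Q'\big).$$

Every live word of length at least $td$ begins with $\omega_1\cdots\omega_{td}$, and so does $\omega$. On the event above, every query $(z,i)$ kept at a stage $t$ therefore satisfies $F_i^{[t]}(z)=F_i(z)$ and $z_\omega\le\alpha$. The transcript is then the true run of the algorithm. It contains at least $(h+1)Q'>N$ queries, so it includes the output point. Hence $\hat z_\omega\le\alpha$, and the algorithm fails.

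Averaging over the internal randomness preserves the bound. Some fixed realization of the VI then has at least this failure probability. $\square$

## References

1. Alacaoglu, A., Malitsky, Y.: Stochastic variance reduction for variational inequality methods. In: Conference on Learning Theory, pp. 778–816 (2022)
2. Alacaoglu, A., Malitsky, Y., Cevher, V.: Forward-reflected-backward method with variance reduction. Comput. Optim. Appl. **80**, 321–346 (2021)
3. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: Advances in Neural Information Processing Systems (2018)
4. Balamurugan, P., Bach, F.: Stochastic variance reduction methods for saddle-point problems. In: Advances in Neural Information Processing Systems (2016)
5. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
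6. Cai, X., Alacaoglu, A., Diakonikolas, J.: Variance reduced Halpern iteration for finite-sum monotone inclusions. In: International Conference on Learning Representations (2024)
7. Cai, Y., Oikonomou, A., Zheng, W.: Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In: International Conference on Machine Learning, pp. 5312–5347 (2024)
8. Carmon, Y., Jin, Y., Sidford, A., Tian, K.: Variance reduction for matrix games. In: Advances in Neural Information Processing Systems (2019)
9. Cartis, C., Scheinberg, K.: Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. Math. Program. **169**, 337–375 (2018)
10. Chen, L., Luo, L.: Near-optimal algorithms for making the gradient small in stochastic minimax optimization. J. Mach. Learn. Res. **25**(387), 1–44 (2024)
11. Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In: Conference on Learning Theory, pp. 1428–1451 (2020)
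12. Gorbunov, E., Danilova, M., Dobre, D., Dvurechensky, P., Gasnikov, A., Gidel, G.: Clipped stochastic methods for variational inequalities with heavy-tailed noise. In: Advances in Neural Information Processing Systems (2022)
13. Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. **73**(6), 957–961 (1967)
14. Han, Y., Xie, G., Zhang, Z.: Lower complexity bounds of finite-sum optimization problems: the results and construction. J. Mach. Learn. Res. **25**(2), 1–86 (2024)
15. Ji, Y., Lan, G., Zhu, J.: Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188 (2026)
16. Jiang, R., Yoon, T.: Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212 (2026)
17. Lee, S., Kim, D.: Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In: Advances in Neural Information Processing Systems (2021)
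18. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: International Conference on Machine Learning, pp. 17420–17457 (2022)
19. Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. **22**(4), 1679–1706 (1994)
20. Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345 (1999)
21. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems (2016)
22. Xu, H.-K.: Iterative algorithms for nonlinear operators. J. London Math. Soc. **66**, 240–256 (2002)
23. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: International Conference on Machine Learning, pp. 12098–12109 (2021)
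24. Zhou, Q.: Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038 (2026)
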